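# A Short Proof That One Sumformer Block Computes Relaxed ε-Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network for point clouds should work on inputs of any size without growing. Chen, Ciolli, Sidiropoulos and Wang give a guarantee of this kind: a single Sumformer block with *bounded model complexity* computes a relaxed-$\varepsilon$-kernel of every fat point set. We give a short proof of their theorem. Our network has one output for each point of a fixed grid. It averages the input points near that grid point, and adds a uniform weight when too little weight lies nearby. The proof needs no net of directions, no approximation of a maximum, and no universal approximation theorem. A separate construction reduces the number of output points from their $O_d((\alpha\varepsilon)^{-(d-1)})$ to $O_d((\alpha\varepsilon)^{-(d-1)/2})$ for $\alpha$-fat sets in $\mathbb{R}^d$.

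## 1 Introduction

Learned solvers for geometric problems are often run on inputs much larger than those seen in training. It is therefore natural to ask which problems a single network can solve at every input size. Chen et al. [6] study this question for *extent measures*, such as the diameter or the radius of the minimum enclosing ball. Their models first compress a point set to a *relaxed-$\varepsilon$-kernel*: a few points in its convex hull that have nearly the same width in every direction. Their main theorem [6, Theorem 3.4] states that one Sumformer block suffices for this step. The number of parameters depends only on $\varepsilon$, the fatness $\alpha$ and the dimension $d$.

Their argument has two stages. The first analyzes an algorithm that averages the nearly extreme points for each direction in a net of the sphere. The second simulates this algorithm, replacing maxima by $\ell_r$-norms and then replacing powers and roots by multilayer perceptrons (MLPs).

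**New work.** We write down a ReLU network and check its output directly. No result of [6] is used.

**A short proof of the kernel theorem.** The network does not need to find the extreme points. It is enough that *every* input point has an output point nearby. Two one-line formulas achieve this, and they prove the theorem in full (Section 3).

**Smaller kernels.** The theorem of [6] does not specify the number of output points, but its proof uses $O_d((\alpha\varepsilon)^{-(d-1)})$. Our short proof uses $O_d((\alpha\varepsilon)^{-d})$. Section 4, which the short proof does not need, lowers the exponent to $(d-1)/2$.

**Related work.** Keeping one point per grid cell is a classical way to build an $\varepsilon$-kernel; see [1, 2]. Soft indicators of grid cells appear in the universality proof for PointNet [8], where they are pooled by a maximum. They also appear in the sketches of Chen and Wang [7], where they are pooled by a weighted mean. Our proof combines these ideas with a fallback weight, which makes every output well defined and vanishes exactly whenever that output is needed.

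Rosenbluth, Tönshoff and Grohe [9, Section 4.2] show that sum aggregation approximates the maximum of bounded inputs uniformly in their number. Their result could replace the $\ell_r$-norms in [6], though the net of directions and its analysis would remain. Section 4 uses a version of their result, proved here, together with the nearest-neighbor kernels of Chan [5] and Yu et al. [10], whose geometry goes back to Bronshteyn and Ivanov [4].

## 2 Preliminaries

We write $t_+=\mathrm{ReLU}(t)=\max\{t,0\}$, and $\|\cdot\|$ is the Euclidean norm. MLPs have ReLU hidden units and affine outputs. As in [6], every input $P=[p_1,\dots,p_N]$ lies in the cube $\mathbb{C}_d=[-1,1]^d$. We also view $P$ as an $N\times d$ matrix. Repeated points are allowed.

**Sumformers.** A *Sumformer block* [3] is given by two MLPs $\phi$ and $\psi$, and computes
$$\mathcal S(P)=[\psi(p_1,Z),\dots,\psi(p_N,Z)]\in\mathbb{R}^{N\times k},\qquad Z=\sum_{i=1}^N\phi(p_i).$$
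The architecture of [6] turns each column $s\in\mathbb{R}^N$ of this matrix of *scores* into the point
$$q=\frac{\sum_{i=1}^N(e^{s_i}-1)\,p_i}{\sum_{i=1}^N(e^{s_i}-1)}. \tag{1}$$
We denote the resulting $k$ points by $\mathcal N_{\mathcal S}(P)$. We need only the following immediate property of (1).

**Observation 2.1.** *If the scores in a column are nonnegative and not all zero, then $q$ is well defined and is a convex combination of the points with positive score.*

**Widths and kernels.** Let $\mathrm{CH}(P)$ be the convex hull of $P$. For a unit vector $u$, the *directional width* is
$$\mathsf w_u(P)=\max_{p\in P}\langle u,p\rangle-\min_{p\in P}\langle u,p\rangle.$$

**Definition 2.2** (Relaxed-$\varepsilon$-kernel [6])**.** *A set $Q$ is a relaxed-$\varepsilon$-kernel of $P$ if $Q\subseteq \mathrm{CH}(P)$ and $\mathsf w_u(Q)\ge(1-\varepsilon)\mathsf w_u(P)$ for every unit vector $u$.*

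For $0<\alpha\le 1$, the set $P$ is *$\alpha$-fat* if $o+\alpha\mathbb{C}_d\subseteq\mathrm{CH}(P)\subseteq o+\mathbb{C}_d$ for some point $o$. The hull then contains $o\pm\alpha u$, so
$$\mathsf w_u(P)\ge 2\alpha\quad\text{for every unit vector }u. \tag{2}$$

**Motivating example.** The difficulty is uniformity in $N$. The vector $(1,\dots,1)\in\mathbb{R}^N$ has maximum $1$ and $\ell_r$-norm $N^{1/r}$, so no fixed $r$ approximates the maximum at all sizes. Likewise, an approximation error in $\phi$ can be multiplied by $N$ in the sum $Z$. The proof printed in [6] leaves both dependencies on $N$ uncontrolled. In our networks, unwanted points receive a score of exactly zero, so their number does not matter.

## 3 Neural relaxed-$\varepsilon$-kernels from a grid

### 3.1 The construction

Set $\delta=\alpha\varepsilon/3$. Divide $\mathbb{C}_d$ into $k=\lceil d/\delta\rceil^d$ equal subcubes, and let $G$ be the set of their centers. Every point of $\mathbb{C}_d$ is within $\ell_1$-distance $\delta$ of some $g\in G$. Both $\phi$ and $\psi$ have one output coordinate for each $g\in G$:
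$$\boxed{\;\phi_g(p)=\big(2\delta-\|p-g\|_1\big)_+,\qquad \psi_g(p,Z)=\phi_g(p)+(\delta-Z_g)_+.\;} \tag{3}$$

Intuitively, $\phi_g$ selects the input points near $g$. The *fallback* term $(\delta-Z_g)_+$ prevents a division by zero when there are none. A single input point within distance $\delta$ of $g$ switches the fallback off.

### 3.2 The approximation guarantee

The following is [6, Theorem 3.4] with an explicit bound on the size of the network. The proof is in Appendix A.1.

**Theorem 3.1.** *Let $\varepsilon>0$, $0<\alpha\le1$ and $k=\lceil 3d/(\alpha\varepsilon)\rceil^d$. Equation (3) defines a single Sumformer block $\mathcal S$ whose MLPs have two hidden layers, width at most $(2d+1)k$, and $O(dk)$ nonzero parameters. For every $\alpha$-fat $P\subseteq\mathbb{C}_d$, of any size, $\mathcal N_{\mathcal S}(P)$ is a relaxed-$\varepsilon$-kernel of $P$.*

## 4 Neural relaxed-$\varepsilon$-kernels with fewer points

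For fixed $d$, classical $\varepsilon$-kernels of size $O(\varepsilon^{-(d-1)/2})$ exist [5, 10]. One Sumformer block attains the same dependence on $\varepsilon$. The proof is in Appendix A.2.

**Theorem 4.1.** *Let $0<\varepsilon,\alpha\le1$. There is a single Sumformer block $\mathcal S$ with $O_d((\alpha\varepsilon)^{-(d+1)/2})$ units and nonzero parameters such that, for every $\alpha$-fat $P\subseteq\mathbb{C}_d$ of any size, $\mathcal N_{\mathcal S}(P)$ is a relaxed-$\varepsilon$-kernel of $P$ with $O_d((\alpha\varepsilon)^{-(d-1)/2})$ points.*

Intuitively, we place query points on a sphere around the cube and average the approximate nearest neighbors of each query. Moving a query by $\sqrt\delta$ costs only $O(\delta)$ in width, so a coarse set of queries suffices.

## 5 Conclusion and Limitations

The bounded-complexity theorem for relaxed-$\varepsilon$-kernels follows from local averaging on a grid, with one fallback term per grid point. As in [6], the guarantee assumes bounded, fat inputs, and the network size is exponential in the dimension. Our results concern what the architecture can represent. They do not show that training finds these weights.

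## A Technical Appendix

### A.1 Proof from Section 3

**Proof of Theorem 3.1.** Since $|t|=t_++(-t)_+$, each function in (3) is computed exactly by two hidden layers, with at most $2d+1$ units in the first and two in the second. It uses $O(d)$ nonzero parameters. Placing $k$ such networks side by side gives the size bounds.

The scores in column $g$ are nonnegative. They are not all zero: if $\phi_g$ vanishes on $P$, then $Z_g=0$ and every score equals $\delta$. By Observation 2.1, each output $q_g$ is well defined, and $Q=\{q_g:g\in G\}\subseteq\mathrm{CH}(P)$.

Let $p\in P$, and choose $g\in G$ with $\|p-g\|_1\le\delta$. Then $Z_g\ge\phi_g(p)\ge\delta$, so the fallback term in column $g$ is zero. Hence only points in the $\ell_1$-ball of radius $2\delta$ about $g$ have positive score. This ball is convex, so it contains $q_g$, and
$$\|p-q_g\|\le\|p-g\|_1+\|g-q_g\|_1\le3\delta=\alpha\varepsilon.$$
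Apply this to the two points of $P$ that attain $\mathsf w_u(P)$. By (2),
$$\mathsf w_u(Q)\ge\mathsf w_u(P)-2\alpha\varepsilon\ge(1-\varepsilon)\,\mathsf w_u(P).\qquad\square$$

### A.2 Proof from Section 4

**Proof of Theorem 4.1.** Again set $\delta=\alpha\varepsilon/3$. Let $Y$ be a Euclidean $\sqrt\delta$-net of the sphere of radius $\sqrt d+1$ about the origin, with $|Y|=O_d(\delta^{-(d-1)/2})$.

*The network.* Let $f$ be the piecewise linear interpolant of $t^2$ on $\lceil\sqrt{d/\delta}\,\rceil$ equal subintervals of $[-1,1]$. On each subinterval $[a,b]$ we have $f(t)-t^2=(t-a)(b-t)\in[0,\delta/d]$. For $y\in Y$ and $x\in\mathbb{C}_d$, define
$$D_y(x)=\sum_{\ell=1}^d f(x_\ell)-2\langle x,y\rangle+\|y\|^2.$$
With $L=\lceil(2\sqrt d+1)^2/\delta\rceil+1$, this gives
$$\|x-y\|^2\le D_y(x)\le\|x-y\|^2+\delta\le L\delta. \tag{4}$$
For $y\in Y$ and $1\le j\le L$, set
$$\phi_{y,j}(x)=(j\delta-D_y(x))_+,\qquad T_y=\sum_{j=1}^L(\delta-Z_{y,j})_+,\qquad \psi_y(x,Z)=(T_y+\delta-D_y(x))_+.$$
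The function $f$ is a constant plus a linear combination of $O_d(\delta^{-1/2})$ ReLUs, and the nonnegative value $D_y(x)$ can be stored in one unit. These formulas therefore define MLPs with $O_d(1/\delta)$ units and nonzero parameters for each $y$. There is one output $q_y$ for each $y$, so both size bounds hold.

*Each output is an approximate nearest neighbor.* Fix $y$, and let $m=\min_{p\in P}D_y(p)$ and $r=\lfloor m/\delta\rfloor\le L$. For $j\le r$ we have $Z_{y,j}=0$, so the $j$th term of $T_y$ equals $\delta$. For $j>r$ we have $Z_{y,j}\ge j\delta-m$. Thus the term with $j=r+1$, if present, is at most $m-r\delta$, and all later terms vanish. It follows that
$$m-\delta<r\delta\le T_y\le m.$$
A minimizer of $D_y$ in $P$ therefore has positive score, so $q_y$ is well defined and lies in $\mathrm{CH}(P)$. Every $x\in P$ with positive score satisfies $\|x-y\|^2\le D_y(x)<m+\delta$. By convexity of Euclidean balls and (4),
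$$\|q_y-y\|^2\le m+\delta\le\|p-y\|^2+2\delta\qquad\text{for all }p\in P. \tag{5}$$

*Widths.* Fix $p\in P$ and a unit vector $u$. Since $\|p\|\le\sqrt d$, the ray from $p$ in direction $u$ meets the sphere at $p+tu$ for some $t\ge1$. Choose $y=p+tu+z\in Y$ with $\|z\|^2\le\delta$, and write $v=q_y-p$. By (5),
$$2\delta\ \ge\ \|v-tu-z\|^2-\|tu+z\|^2\ =\ \|v-z\|^2-\|z\|^2-2t\langle u,v\rangle\ \ge\ -\delta-2t\langle u,v\rangle.$$
Hence $\langle u,q_y\rangle\ge\langle u,p\rangle-3\delta/2$. Apply this to $u$ and to $-u$, each with a point of $P$ that is extreme in that direction. For $Q=\{q_y:y\in Y\}$, inequality (2) gives
$$\mathsf w_u(Q)\ge\mathsf w_u(P)-3\delta=\mathsf w_u(P)-\alpha\varepsilon\ge(1-\varepsilon)\,\mathsf w_u(P).\qquad\square$$
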